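# A Grothendieck Inequality for the DNN Relaxation of QAP with Geometric Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove worst-case guarantees for the doubly nonnegative, **DNN**, relaxation of the quadratic assignment problem, **QAP**, when the distances are of negative type. Values are measured by their advantage over the average assignment. For all flows and linear costs, the relaxation overestimates the optimal advantage by a factor $O(\kappa\log n)$, where $\kappa$ is a max-cut parameter of the distance matrix. This is tight up to $O(\log^2 n)$ for each distance matrix that has $\kappa\le n^{1/12}$ and satisfies a clustering condition. For Manhattan grids of every shape and dimension, including Hamming cubes, the worst factor is $\Theta(\log n)$. On planar grids, each fixed level of the reformulation-linearization hierarchy has factor $\Omega(n)$.

## 1 Introduction

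We study how far the **DNN** bound for **QAP** can be from the optimum, and how the answer depends on the locations. We give a rounding method with a guarantee for all flows, and we construct flows that show the guarantee is nearly best possible.

The **QAP** places $n$ facilities at $n$ locations so as to minimize the sum of flow times distance, plus location costs. Its **DNN** relaxation adds nonnegativity to the semidefinite relaxation of Zhao et al. [25], and it is used in current exact solvers [16]. Graham et al. [14] solve this relaxation by a splitting method and round the solution by a randomized heuristic. Their lower bounds are about 3% below the best known values on the sko instances, which have grid distances. On tai60a, which has random distances, the figure is about 12%. They give no approximation guarantee for the bound or for the rounding.

A guarantee needs a suitable scale. In general the optimal cost cannot be approximated within any constant factor unless P = NP [24]. On the other hand, adding a large constant to all flows makes the relative gap tiny without changing the problem. We therefore use the *advantage over a random assignment* [15], which such shifts do not affect.

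Several earlier results are related. Barvinok [5] approximates the largest absolute value of a **QAP** objective within $\epsilon n$. Makarychev et al. [19] obtain ratio $O(\sqrt n)$ for maximization with nonnegative data. Chen and Soh [11] give conditions for exactness of semidefinite relaxations. The negative type of Manhattan and Hamming distances is used to build relaxations in [20, 2].

The work closest to ours concerns Grothendieck inequalities. For quadratic forms on $\{\pm1\}^n$ the semidefinite gap is $\Theta(\log n)$ [21, 9, 3]. Khot and Naor [17] find the sharp constant for kernel clustering, where both matrices are positive semidefinite and cluster sizes are unconstrained. A logarithmic guarantee for the advantage in maximum acyclic subgraph appears in [8]. In our setting the flows are indefinite, there are linear costs, and the output must be a bijection. We know of no earlier polylogarithmic guarantee for the advantage in this setting, even on a planar grid.

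### 1.1 Background

Let $A,B$ be symmetric of order $n$, with $B$ zero on the diagonal. Let $C\in\mathbb R^{n\times n}$, and let $\Pi$ be the set of permutation matrices. The problem is
$$p^*_{\rm QAP}=\min_{X\in\Pi}\langle AXB-2C,X\rangle .$$
We identify $X$ with the permutation $\pi$ for which $X_{i\pi_i}=1$.

The variable $Y$ of the **DNN** relaxation is indexed by $0$ and by facility-location pairs $ia$. It is positive semidefinite and nonnegative, with $Y_{00}=1$. The matrix $x$ given by $x_{ia}=Y_{0,ia}=Y_{ia,ia}$ is doubly stochastic. The gangster constraints and facial reduction give
$$Y_{ia,ib}=Y_{ia,ja}=0\quad(a\ne b,\ i\ne j),\qquad \sum_bY_{ia,jb}=\sum_jY_{ia,jb}=x_{ia}. \tag{1.1}$$
The objective is $p(Y)=\sum A_{ij}B_{ab}Y_{ia,jb}-2\langle C,x\rangle$, with minimum $p^*_{\rm DNN}$.

Let $p_{\rm avg}$ be the mean cost over $\Pi$, and put
$$\operatorname{adv}(Y)=p_{\rm avg}-p(Y),\qquad \operatorname{adv}_{\rm QAP}=p_{\rm avg}-p^*_{\rm QAP},\qquad \operatorname{adv}_{\rm DNN}=p_{\rm avg}-p^*_{\rm DNN}.$$
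The *gap* $\Gamma(B)$ is the least number such that $\operatorname{adv}_{\rm DNN}\le\Gamma(B)\operatorname{adv}_{\rm QAP}$ for all $A$ and $C$.

Throughout, $B\neq0$ is of *negative type*. This means that
$$B_{ab}=\tfrac12\|u_a-u_b\|^2\quad\text{for vectors }u_a\text{ with }\textstyle\sum_au_a=0 .$$
Manhattan, Euclidean, squared Euclidean, Hamming and tree distances all have this form. Let $U$ have rows $u_a^T$, and put $K=UU^T$.

#### 1.1.1 Further Notation

We assume that $n$ exceeds an absolute constant. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless we say otherwise. We write $e$ and $E$ for the vector and matrix of ones, and $J=I-E/n$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\|\cdot\|_1$ is the sum of absolute entries.

A symmetric matrix is *reduced* if its diagonal and row sums vanish. Every symmetric $M$ has a unique reduced matrix $M^\circ$ of the form $M^\circ_{ij}=M_{ij}+s_i+s_j$ for $i\ne j$, see [12]. If $Me=0$ and $\mu=\max_i|M_{ii}|$, then solving for $s$ gives $s_i=O(\mu/n)$, and
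$$M^\circ=M-J\operatorname{Diag}(\delta)J,\qquad \delta_i=M_{ii}+O(\mu/n). \tag{1.2}$$

Let $\Delta$ be the largest distance and $\bar b$ the mean distance between distinct locations. Then $\|u_a\|^2\le2\Delta$ and $K^\circ=-B^\circ$. Define
$$\sigma=\frac1{n^2}\max_{s\in\{\pm1\}^n}s^TK^\circ s,\qquad \kappa=\frac{\Delta}{\sigma}.$$
Thus $\sigma$ is $4/n^2$ times the maximum cut of $B^\circ$. By (1.2),
$$\hat\sigma:=\max_{s\in[-1,1]^n}\Big\|\frac1n\sum_as_au_a\Big\|^2=\sigma+O(\Delta/n). \tag{1.3}$$
In particular, $\kappa\gtrsim1$.

A partition of the locations is *coarse* if every cluster has at least $n^{11/12}$ members. Pick a uniform location, and then a uniform different member of its cluster. Let $\tau$ be the maximum, over coarse partitions, of $\bar b$ minus the expected distance of this pair. For a given partition, this difference equals the variance of the cluster means of the $u_a$, up to $O(\Delta n^{-11/12})$.

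### 1.2 Contributions and Outline

**Theorem 1.1.** *Let $B$ be of negative type.*

1. *We have $\Gamma(B)\lesssim\kappa\log n$.*
2. *If $\kappa\le n^{1/12}$ and $\tau\ge\Delta/\beta$, then $\Gamma(B)\gtrsim\kappa/(\beta\log n)$.*
3. *If $B$ is the Manhattan distance on $[m_1]\times\dots\times[m_d]$, with all $m_k\ge2$, then $\Gamma(B)\asymp\log n$. The constants do not depend on $d$ or on the sides.*

Section 2 rewrites the objective. Section 3 gives the rounding and proves the upper bounds. Its main tool is an exact formula for the expected cost of a certain random permutation. Section 4 proves the lower bounds, using nonnegative flows and $C=0$. It also treats point sets in fixed dimension and graph equipartition. Section 5 compares the relaxation with linear programming bounds and, under complexity assumptions, with all efficient algorithms.

## 2 The DNN Relaxation for Distances of Negative Type

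### 2.1 Reduced Form of the Objective

For feasible $Y$, define $W=W(Y)$ by $W_{ij}=\sum_{a,b}K_{ab}Y_{ia,jb}$. For a permutation, $W=XKX^T$. We write $H=A^\circ$.

**Lemma 2.1.** *There is a matrix $L$ with zero row and column sums such that every feasible $Y$ satisfies*
$$\operatorname{adv}(Y)=\langle H,W\rangle+\langle L,x\rangle,\qquad W\succeq xKx^T,\qquad We=0,\qquad W_{ii}\le2\Delta .$$
*If $C=0$ and $A-H$ is a multiple of $E-I$, then $L=0$.*

*Proof.* The block $(Y_{ia,jb})$ dominates $(x_{ia}x_{jb})$ in the semidefinite order, and $K\succeq0$. Hence $W\succeq xKx^T$. By (1.1) and $Ke=0$, we have $We=0$ and $W_{ii}=\sum_ax_{ia}K_{aa}$. Moreover,
$$p(Y)=\sum_{i\ne j}A_{ij}\big(\tfrac12W_{ii}+\tfrac12W_{jj}-W_{ij}\big)-2\langle C,x\rangle .$$
Substitute $A_{ij}=H_{ij}-s_i-s_j$ and use $\sum_{j\ne i}W_{ij}=-W_{ii}$. This shows that $p(Y)+\langle H,W\rangle$ is affine in $x$. On doubly stochastic matrices we may write it as a constant minus $\langle L,x\rangle$, where $L=JLJ$.

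At the barycenter of the lifted permutations, $x$ is constant and so is the off-diagonal part of $W$. Both inner products vanish there, so the constant is $p_{\rm avg}$. Finally, the flow $H$ has cost $-\langle H,W\rangle$, and the flow $E-I$ has the constant cost $n\operatorname{tr}K$. This gives the last claim. ∎

Thus every reduced $H$ occurs, with $L=0$, for some nonnegative flow with $C=0$.

### 2.2 Quadratic Forms on the Cube

For symmetric $H$ with zero diagonal, put
$$\operatorname{qp}(H)=\max_{y\in[-1,1]^n}y^THy,\qquad \operatorname{sdp}(H)=\max\{\langle H,Z\rangle:Z\succeq0,\ Z_{ii}\le1\}.$$
Testing vectors with two nonzero entries gives $\|H\|_1\le n^2\operatorname{qp}(H)$. Item 2 below is due to Charikar and Wirth [9]; see also [21].

**Lemma 2.2.**

1. *For symmetric $Z$, $|\langle H,Z\rangle|\le2\|Z\|\operatorname{sdp}(H)$.*
2. *For $\lambda>0$, $\operatorname{sdp}(H)\le\lambda^2\operatorname{qp}(H)+2e^{-\lambda^2/4}\|H\|_1$. Hence $\operatorname{sdp}(H)\lesssim\operatorname{qp}(H)\log n$.*

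*Proof.* The matrices $\|Z\|I\pm Z$ are positive semidefinite with diagonal at most $2\|Z\|$, and $\operatorname{tr}H=0$. This proves Item 1.

For Item 2, take a centered Gaussian vector whose covariance attains $\operatorname{sdp}(H)$, and clip its entries to $[-\lambda,\lambda]$. Each entry changes by at most $e^{-\lambda^2/4}$ in $L^2$. Each second moment therefore changes by at most $2e^{-\lambda^2/4}$. Dividing the clipped vector by $\lambda$ puts it in the cube. ∎

## 3 The Rounding Algorithm

The advantage can be much smaller than the range of the objective. Repairing an approximate bijection may therefore lose all of it. We use two procedures whose errors we can control.

### 3.1 Rounding by Swaps

Let $F\in[-1,1]^{n\times n}$ and $h=\lfloor n/2\rfloor$.

**Algorithm 3.1** (Swap$(F)$).

1. Draw a uniform permutation $\pi$. Independently, draw $h$ disjoint pairs of facilities uniformly.
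2. For each pair $\{i,i'\}$, compute $\theta_{ii'}(\pi)=\frac14(F_{i\pi_i}-F_{i\pi_{i'}}-F_{i'\pi_i}+F_{i'\pi_{i'}})$.
3. Independently for each pair, exchange its two locations with probability $(1-\theta_{ii'})/2$.

Disjoint transpositions are also used by Bollobás and Scott [6] to bound the discrepancy of two graphs. With the probabilities above, the expected advantage can be computed exactly.

**Lemma 3.1.** *The output of Swap$(F)$ has expected advantage*
$$\frac{h}{2(n-1)^2}\langle L,F\rangle+\frac{h(h-1)}{4n^2(n-3)^2}\langle H,FK^\circ F^T\rangle .$$

*Proof.* We first record an identity. Let $M$ be reduced, let $M'$ be any matrix, and let $(a,a',b,b')$ be a uniform tuple of distinct indices. Then
$$\mathbb E\,M_{ab}(M'_{ab}-M'_{a'b}-M'_{ab'}+M'_{a'b'})=\frac{\langle M,M'\rangle}{n(n-3)}. \tag{3.1}$$
To see this, sum over all tuples and use the zero row sums. The four terms contribute $(n-2)(n-3)$, $n-3$, $n-3$ and $2$ times $\langle M,M'\rangle$. These numbers add up to $(n-1)(n-2)$.

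Now fix the pairs. An exchange reverses the sign of its own $\theta$ and leaves the others unchanged. So the output has density $\prod(1+\theta_{ii'})$ with respect to the uniform distribution. Since $H$ is reduced,
$$\operatorname{adv}(\pi)=q(\pi)+\langle L,X\rangle,\qquad q(\pi):=\sum_{i,j}H_{ij}K^\circ_{\pi_i\pi_j}.$$
Multiply this by the density and expand. A term has mean zero if it contains $\theta_{ii'}$ while its factor from the objective involves neither $i$ nor $i'$. So at most two factors $\theta$ matter. The terms with no such factor sum to the uniform mean of the advantage, which is zero.

*One factor.* The zero row sums give $\mathbb E[q\mid\pi_k]=0$ for every $k$, so $q$ contributes nothing. We have $\sum\theta_{ii'}=\langle\Phi,X\rangle$, where row $i$ of $\Phi$ is $(F_i-F_{i'})/4$ if $i$ is paired and zero otherwise. Also, $\mathbb E\langle L,X\rangle\langle\Phi,X\rangle=\langle L,\Phi\rangle/(n-1)$. The mean of $\Phi$ over the pairings is $\frac{h}{2(n-1)}JF$. This gives the first term.

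*Two factors.* Only terms of $q$ with $i,j$ in different pairs remain. By (3.1) with $M=K^\circ$, such a term contributes
$$\frac{H_{ij}\,(F_i-F_{i'})K^\circ(F_j-F_{j'})^T}{16\,n(n-3)}.$$
There are $4h(h-1)$ ordered choices of $(i,j)$. Average over the pairings, and apply (3.1) with $M=H$ and $M'=FK^\circ F^T$. This gives the second term. ∎

We use two choices of $F$. First let $y$ and $s$ attain $\operatorname{qp}(H)$ and $\sigma$, and take $F=\pm ys^T$ with a uniform sign. This gives
$$\operatorname{adv}_{\rm QAP}\gtrsim\sigma\operatorname{qp}(H). \tag{3.2}$$
Next let $F$ be an orthogonal polar factor of $L$, so that $\langle L,F\rangle=\|L\|_*$. Since $\|K^\circ\|\lesssim n\Delta$, Lemma 2.2 gives
$$\|L\|_*/n\lesssim\operatorname{adv}_{\rm QAP}+\Delta\operatorname{sdp}(H). \tag{3.3}$$

### 3.2 Rounding by Proposals

Swaps produce marginals of size $O(1/n)$, whereas $x$ may be concentrated. Sampling from a Birkhoff decomposition of $x$ gives no control of the covariance. We instead use a form of contention resolution, cf. [10].

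**Algorithm 3.2** (Propose$(x)$).

1. Independently, each facility $i$ proposes location $a$ with probability $x_{ia}/4$. With probability $3/4$ it proposes nothing.
2. If $i$ is the only facility that proposes $a$, accept it independently with probability $\big(2\prod_{j\ne i}(1-x_{ja}/4)\big)^{-1}$. This number is at most $2/3$.
3. Match the remaining facilities uniformly to the remaining locations.

**Lemma 3.2.** *For doubly stochastic $x$, the output $X$ satisfies*
$$\mathbb EX=\tfrac18x+\tfrac7{8n}E+R,\qquad \mathbb E\,XKX^T=\tfrac1{64}xKx^T+Z,$$
*where $\|R\|\lesssim1/n$ and $\|Z\|\lesssim\Delta$.*

*Proof.* Let $P$ be the matrix of accepted proposals, so $\mathbb EP=x/8$. For a random vector, write $\operatorname{Var}$ for its expected squared distance from its mean. We claim that, for any vectors $\phi_{ia}$,
$$\operatorname{Var}\sum_{i,a}P_{ia}\phi_{ia}\le\sum_{i,a}x_{ia}\|\phi_{ia}\|^2. \tag{3.4}$$
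Suppose that facility $j$ withdraws its proposal $a$. Then the sum loses $\phi_{ja}$, or gains $\phi_{ia}$ for a single competitor $i$, or does not change. By the Efron–Stein inequality [7], the variance is at most
$$\tfrac14\sum_{j,a}x_{ja}\|\phi_{ja}\|^2+\tfrac1{16}\sum_{j,i,a}x_{ja}x_{ia}\|\phi_{ia}\|^2 .$$
This proves (3.4).

Put $\xi=e-Pe$, $\zeta=e-P^Te$ and $k=e^T\xi$. Then $\mathbb E[X\mid P]=P+\xi\zeta^T/k$, where the last term is zero if $k=0$. Since $X-E/n=JXJ$, the first formula holds with $R=J\,\mathbb E[\xi\zeta^T/k]\,J$.

Let $v,w$ be unit vectors orthogonal to $e$. Then $v^T\xi$ and $w^T\zeta$ have mean zero, and variance at most one by (3.4). The event $k\ge n/2$ thus contributes at most $2/n$ to $|v^TRw|$. Its complement has probability $O(1/n)$, by (3.4) and Chebyshev's inequality. On the complement we use $|v^T\xi|\,|w^T\zeta|\le k$. Hence $\|R\|\lesssim1/n$.

Next write $\mathbb E\,XKX^T=(\mathbb EX)K(\mathbb EX)^T+\Sigma$, where $v^T\Sigma v=\operatorname{Var}(v^TXU)$. As $e^TXU=0$, it suffices to bound this for unit $v\perp e$.

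Given $P$, the variance formula for a uniform matching gives $\operatorname{Var}(v^TXU\mid P)\le2\max_a\|u_a\|^2$. The conditional mean is
$$v^TPU+(v^T\xi)\,\zeta^TU/k .$$
Its first term has variance at most $2\Delta$, by (3.4). Its second term has second moment at most $2\Delta$, because $\zeta^TU/k$ is an average of rows of $U$. So $\|\Sigma\|\lesssim\Delta$.

Finally, $(\mathbb EX)U=\frac18xU+RU$, where $\|xU\|\lesssim\sqrt{n\Delta}$ and $\|RU\|\lesssim\sqrt{\Delta/n}$. The terms that involve $R$ therefore have norm $O(\Delta)$. ∎

### 3.3 Bounding the Gap

**Theorem 3.3.** *For $B$ of negative type and all $A,C$,*
$$\operatorname{adv}_{\rm DNN}\lesssim\operatorname{adv}_{\rm QAP}+\Delta\operatorname{sdp}(H)\lesssim\kappa\log n\cdot\operatorname{adv}_{\rm QAP}. \tag{3.5}$$

*Proof.* Let $Y$ be optimal. By Lemmas 2.1 and 3.2,
$$\operatorname{adv}_{\rm QAP}\ge\tfrac18\langle L,x\rangle+\tfrac1{64}\langle H,xKx^T\rangle+\langle L,R\rangle+\langle H,Z\rangle .$$
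We bound $|\langle L,R\rangle|\le\|L\|_*\|R\|$ by (3.3), and $|\langle H,Z\rangle|$ by Lemma 2.2. This gives
$$\langle L,x\rangle+\tfrac18\langle H,xKx^T\rangle\lesssim\operatorname{adv}_{\rm QAP}+\Delta\operatorname{sdp}(H).$$
The matrix $W-\frac18xKx^T$ is positive semidefinite, with diagonal at most $2\Delta$. Its inner product with $H$ is thus at most $2\Delta\operatorname{sdp}(H)$. Adding the two estimates proves the first inequality. The second follows from Lemma 2.2 and (3.2). ∎

**Remark 3.4.** The proof is algorithmic when $\kappa\le cn$ for a small absolute constant $c$. Lemma 2.2 supplies $y$. Nesterov's rounding [22] applied to $K$, together with (1.3), supplies $s$ with $s^TK^\circ s\gtrsim\sigma n^2$. Then Propose$(x)$ or one of the two runs of Swap has expected advantage $\gtrsim\operatorname{adv}_{\rm DNN}/(\kappa\log n)$. No output has advantage above $\operatorname{adv}_{\rm DNN}$. So polynomially many repetitions reach half of this expectation with high probability.

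For nonnegative flows, the factor $\log n$ can be replaced by one that depends only on the size of the advantage and on $\Delta/\bar b$.

**Corollary 3.5.** *Let $A\ge0$, $C=0$, $\Delta\le\beta\bar b$ and $0<\epsilon\le1$. If $\operatorname{adv}_{\rm DNN}\ge\epsilon p_{\rm avg}$, then*
$$\operatorname{adv}_{\rm QAP}\gtrsim\frac{\epsilon}{\kappa\log(2\beta/\epsilon)}\,p_{\rm avg}.$$

*Proof.* We may take $A$ with zero diagonal. Then $p_{\rm avg}=\bar b\|A\|_1$ and $\|H\|_1\lesssim\|A\|_1$. By (3.5), either $\operatorname{adv}_{\rm QAP}\gtrsim\epsilon p_{\rm avg}$, or $\Delta\operatorname{sdp}(H)\gtrsim\epsilon p_{\rm avg}$. In the second case $\|H\|_1\lesssim(\beta/\epsilon)\operatorname{sdp}(H)$. Apply Lemma 2.2 with $\lambda^2\asymp\log(2\beta/\epsilon)$, and then (3.2). ∎

On the Hamming cube $\kappa\asymp\log n$, so Theorem 3.3 gives only $O(\log^2n)$. We remove one logarithm by using all coordinates at once. The device is the classical imaginary Riesz product.

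**Theorem 3.6.** *For the Manhattan distance on $[m_1]\times\dots\times[m_d]$, with all $m_k\ge2$, we have $\Gamma(B)\lesssim\log n$.*

*Proof.* Here $d\le\log_2n$ and $\Delta=\sum_k(m_k-1)$. We give $u_a$ the $\Delta$ coordinates
$$\sqrt2\,\big(\mathbf 1[a_k\le j]-j/m_k\big),\qquad k\le d,\quad1\le j<m_k. \tag{3.6}$$
Let $s_k(a)=\operatorname{sign}(\frac{m_k+1}2-a_k)$ and $v_k=\frac1n\sum_as_k(a)u_a$. The $v_k$ have disjoint supports, and the nonzero entries of $v_k$ are $\sqrt2\min(j,m_k-j)/m_k$. Hence $\sum_k\|v_k\|^2\asymp\Delta$.

Let $g^1,\dots,g^d$ be independent centered Gaussian vectors whose covariance attains $\operatorname{sdp}(H)$. Put $y^k=g^k/\sqrt{48\log n}$. If $\sum_k(y^k_i)^2>1$ for some $i$, replace all $y^k$ by zero. This has probability at most $n^{-10}$, since $\mathbb E\exp(\frac14\sum_k(g_i^k)^2)\le\sqrt n$. Define
$$F_{ia}=\tfrac12\operatorname{Im}\prod_{k=1}^d\big(1+\sqrt{-1}\,y_i^ks_k(a)\big).$$
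Then $|F_{ia}|\le\frac12\exp(1/2)<1$. By symmetry, $\mathbb EF=0$.

For uniform $a$, the factors are independent with mean one. So $Fe=0$, and the mean of $F_{ia}$ given $a_k$ is $\frac12y_i^ks_k(a)$. Therefore
$$n^{-2}FKF^T=\tfrac14\sum_k\|v_k\|^2\,y^k(y^k)^T .$$
Discarding the exceptional event changes each second moment of $g^k$ by $O(n^{-5})$. Since $\|H\|_1\le n^2\operatorname{sdp}(H)$, we get
$$n^{-2}\,\mathbb E\langle H,FKF^T\rangle\gtrsim\Delta\operatorname{sdp}(H)/\log n .$$

It remains to replace $K$ by $K^\circ$. By (1.2),
$$\langle H,F(K-K^\circ)F^T\rangle=\sum_a\delta_a(F^THF)_{aa},\qquad -O(\Delta/n)\le\delta_a\le O(\Delta).$$
Each $(F^THF)_{aa}$ lies between $-2n\operatorname{sdp}(H)$ and $\operatorname{sdp}(H)$, by Lemma 2.2. So the sum is at most $O(n\Delta\operatorname{sdp}(H))$, which is negligible after division by $n^2$.

Lemma 3.1 now gives $\operatorname{adv}_{\rm QAP}\gtrsim\Delta\operatorname{sdp}(H)/\log n$. Insert this in the first inequality of (3.5). ∎

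## 4 Worst-Case Instances

In this section $m=\lfloor n^{1/12}\rfloor$.

### 4.1 Feasible Points from Kronecker Products

**Lemma 4.1.** *Let $w\succeq0$ have zero row sums, entries in $[-1/m,1]$, and absolute row sums at most $2n/m$. There is a feasible $Y$ with $\langle H,W(Y)\rangle=c\tau\langle H,w\rangle$ for every reduced $H$. Here $c>0$ is absolute.*

*Proof.* Fix a coarse partition that attains $\tau$. Let $P_0$ be the transition matrix that moves to a uniform different member of the same cluster. Put
$$S=w^\circ,\qquad T=(n-1)P_0-E+I .$$
Both matrices are reduced. By (1.2), the entries of $S$ lie in $[-O(1/m),O(1)]$, and its eigenvalues lie in $[-O(1),O(n/m)]$. The entries of $T$ lie in $[-1,O(m)]$, and its eigenvalues lie in $[-O(m),n]$.

Take $x=E/n$ and
$$Y_{ia,jb}=\frac1{n^2}+\frac{J_{ij}J_{ab}}{n-1}+\frac{c\,S_{ij}T_{ab}}{n(n-1)} .$$
The first two terms form the barycenter. The last term preserves all linear equations, because $S$ and $T$ are reduced.

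For $i\ne j$ and $a\ne b$, the entry equals $(1+cS_{ij}T_{ab})/(n(n-1))$. This is nonnegative for small $c$. Products of eigenvalues of $S$ and $T$ are at least $-O(n)$. So the last two terms sum to a positive semidefinite matrix for small $c$, and $Y\succeq0$.

Finally, $\langle H,S\rangle=\langle H,w\rangle$ and $\langle K,T\rangle=-\langle B,T\rangle=n(n-1)\tau$. ∎

### 4.2 The Flows

Our flows reward linear functions on a Gaussian point cloud and penalize nonlinear ones. This idea comes from the gap constructions for the cube in [3, 18].

Fix orthonormal coordinates for the $u_a$, and put $\omega=\sum_k(\min_au_{ak})^2$.

**Theorem 4.2.** *For every $B$ of negative type there is a nonnegative flow such that, with $C=0$,*
$$\operatorname{adv}_{\rm DNN}\gtrsim\tau,\qquad \operatorname{adv}_{\rm QAP}\lesssim\min\Big\{\frac\omega{\log n},\ \sigma\log n\Big\}+\Delta n^{-1/12}.$$

*Proof.* We construct the flow in Step 1. Step 2 bounds the relaxation, and Steps 3 and 4 bound the optimum.

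**Step 1.** Let $D=m^3$ and $N=m^9$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^D$, with average $\bar g$. Put $z_p=g_p-\bar g$. The following hold with probability $1-o(1)$.

- (a) $\|\bar g\|\le1$, $\|z_p\|^2\le2D$, and $|\langle z_p,z_{p'}\rangle|\le D/m$ for $p\ne p'$.
- (b) $\frac12I\preceq\frac1N\sum_pz_pz_p^T\preceq2I$.
- (c) For each unit vector $v$, at least $N/m$ indices satisfy $\langle v,z_p\rangle\le-\sqrt{\log m}$.

Items (a) and (b) are standard Gaussian estimates. For (c), the half-space $\{g:\langle v,g\rangle\le-\sqrt{\log m}-1\}$ has measure $m^{-1/2-o(1)}$. By the Vapnik–Chervonenkis theorem, empirical and true measures of all half-spaces differ by $O(\sqrt{D\log N/N})=o(1/m)$.

Give functions on $[N]$ the norm $\|f\|^2=\frac1N\sum_p\|f_p\|^2$. Let $\bar f$ denote the mean, and let $\mathcal P$ project orthogonally onto the functions $p\mapsto\langle v,z_p\rangle$. On vector-valued functions it acts coordinatewise. Define a quadratic form and its symmetric matrix by
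$$\mathcal Q(f)=\|\mathcal Pf\|^2-8m\,\|f-\bar f-\mathcal Pf\|^2=\sum_{p,p'}Q_{pp'}\langle f_p,f_{p'}\rangle .$$

Form $N$ blocks of $\ell=\lfloor n/N\rfloor$ facilities, and let $p(i)$ be the block of $i$. Fewer than $N$ facilities are left over. Put $\tilde A_{ij}=Q_{p(i)p(j)}/\ell^2$, with zero rows and columns for the leftover facilities. Let $H=\tilde A^\circ$, and take a nonnegative flow with this $H$ and with $L=0$.

We have $\tilde Ae=0$ and $|\tilde A_{ii}|\lesssim mN/n^2$. So (1.2) gives, for every symmetric $W$ with $We=0$,
$$\langle H,W\rangle=\langle\tilde A,W\rangle+O(m^{-2}\max_i|W_{ii}|). \tag{4.1}$$
For a permutation $\pi$, let $f_p$ be the average of $u_{\pi_i}$ over block $p$. Then
$$\operatorname{adv}(\pi)=\mathcal Q(f)+O(\Delta/m^2). \tag{4.2}$$

**Step 2.** Put $w_{ij}=\langle z_{p(i)},z_{p(j)}\rangle/(2D)$, again with zeros for the leftover facilities. By (a), Lemma 4.1 applies. By (b),
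$$\langle\tilde A,w\rangle=\mathcal Q(z)/(2D)\ge1/4 .$$
Hence $\operatorname{adv}_{\rm DNN}\gtrsim\tau$, by (4.1).

**Step 3.** We show that $\mathcal Q(f)\lesssim\omega/\log n$ for every permutation. Let $\phi$ be coordinate $k$ of $f$, and put $b=-\min_au_{ak}$. Then $\phi_p\ge-b$. The $u_a$ sum to zero and fewer than $N$ are omitted, so $\bar\phi\le b$.

Write $\phi_p=\bar\phi+\alpha\langle v,z_p\rangle+r_p$, where the middle term is $\mathcal P\phi$, $\|v\|=1$ and $\alpha\ge0$. By (b),
$$\mathcal Q(\phi)\le2\alpha^2-8m\|r\|^2 .$$
Suppose that $\alpha\sqrt{\log m}\ge4b$. On the indices in (c) we then have $r_p\ge\alpha\sqrt{\log m}-2b\ge\alpha/2$. This gives $\mathcal Q(\phi)\le0$. Otherwise $\mathcal Q(\phi)\le32b^2/\log m$. Now sum over $k$.

**Step 4.** We show that, with probability $1-o(1)$, every permutation satisfies
$$\|\mathcal Pf\|^2\lesssim\hat\sigma\log n+\Delta/m. \tag{4.3}$$
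Write $u_a=u'_a+u''_a$, where $u'_a$ is the projection onto the leading $m^4$ eigenvectors of $U^TU/n$, or onto all of them if there are fewer. Split $f=f'+f''$ in the same way.

The remaining eigenvalues are at most $2\Delta/m^4$. By Cauchy–Schwarz, each of the $D$ orthonormal basis functions in the range of $\mathcal P$ contributes $O(\Delta/m^4)$ to $\|\mathcal Pf''\|^2$. Thus $\|\mathcal Pf''\|^2\lesssim\Delta/m$.

For $f'$, use (b) and $\|\bar f'\|\le\sqrt{2\Delta}/\ell$. They give
$$\|\mathcal Pf'\|\lesssim\max_{\|\Theta\|_F\le1}\frac1N\sum_p\langle g_p,\Theta f'_p\rangle+\frac{\sqrt\Delta}{\ell}.$$
Here $\Theta$ maps the leading eigenspace to $\mathbb R^D$, so it has at most $m^7$ entries. Define
$$\psi_\Theta(g)=\max_a\big(\langle g,\Theta u'_a\rangle-2\sqrt{\log n}\,\|\Theta u'_a\|\big)_+ .$$
Each location is used at most once, and $N\ell\ge n/2$. Therefore
$$\frac1N\sum_p\langle g_p,\Theta f'_p\rangle\le\frac1N\sum_p\psi_\Theta(g_p)+\frac{4\sqrt{\log n}}n\sum_a\|\Theta u'_a\|. \tag{4.4}$$
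The right side does not depend on the permutation.

By (1.3), $\frac1n\sum_a|\langle v,u_a\rangle|\le\sqrt{\hat\sigma}\|v\|$ for every $v$. So, for a standard Gaussian vector $g$,
$$\frac1n\sum_a\|\Theta u'_a\|=\sqrt{\frac\pi2}\;\mathbb E\,\frac1n\sum_a|\langle\Theta^Tg,u_a\rangle|\le\sqrt{\frac{\pi\hat\sigma}2}.$$

For the first term in (4.4), summing Gaussian tails over $a$ gives $\mathbb E\psi_\Theta\le\sqrt{2\Delta}/n$. The function $\psi_\Theta$ is $\sqrt{2\Delta}$-Lipschitz. By Gaussian concentration [7], its empirical mean exceeds its expectation by more than $\sqrt{2\Delta/m}$ with probability at most $\exp(-m^8/2)$.

Take a union bound over a $1/n$-net of the matrices $\Theta$, of size at most $(3n)^{m^7}$. By (a), passing to a nearest net point changes $\psi_\Theta(g_p)$ by $O(\sqrt{\Delta D}/n)$. So the first term in (4.4) is $O(\sqrt{\Delta/m})$ for all $\Theta$. This proves (4.3).

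Fix a sample for which (a)–(c) and (4.3) hold. Since $\mathcal Q(f)\le\|\mathcal Pf\|^2$, the bound on $\operatorname{adv}_{\rm QAP}$ follows from Step 3, (1.3), (4.2) and (4.3). ∎

### 4.3 Consequences for Specific Distances

*Proof of Theorem 1.1.* Item 1 is Theorem 3.3. Item 2 follows from Theorem 4.2, because $\Delta n^{-1/12}\le\sigma$ under its hypothesis. The upper bound in Item 3 is Theorem 3.6.

For the lower bound in Item 3, the coordinates (3.6) give $\omega\le2\Delta$. Select the $\min\{d,\lfloor\frac1{12}\log_3n\rfloor\}$ longest sides. As $d\le\log_2n$, they account for a constant fraction of $\Delta$. Cut each selected side into two intervals of nearly equal length. Each interval has at least a third of its side, so the resulting partition is coarse. Cutting side $k$ lowers the mean distance by $\Omega(m_k)$. Hence $\tau\gtrsim\Delta$, and Theorem 4.2 gives $\Gamma(B)\gtrsim\log n$. ∎

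**Corollary 4.3.**

1. *Fix $d$ and $\beta$. Let $B$ be the Manhattan, Euclidean or squared Euclidean distance matrix of $n$ points in $\mathbb R^d$, with $\Delta\le\beta\bar b$. For $n$ large in terms of $d,\beta$, we have $\Gamma(B)\asymp\log n$, with constants depending on $d,\beta$.*
2. *Let $k$ divide $n$, with $2\le k\le n^{1/13}$. Split the locations into $k$ equal cells, with distance zero within cells and one between cells. Then $\Gamma(B)\asymp k\log n$.*

*Proof.* In Item 1, constants may depend on $d,\beta$. At least a fraction $1/(2\beta)$ of the pairs have distance at least $\bar b/2$. Divide the points into $O(1)$ cells whose internal distances are at most $\bar b/100$. Some two cells, each with $\Omega(n)$ points, are joined by a pair at distance at least $\bar b/2$.

By the triangle inequality for the $u_a$, the means of these two cells are $\Omega(\sqrt\Delta)$ apart. Thus $\sigma\gtrsim\Delta$, by (1.3). One of the two means has norm $\Omega(\sqrt\Delta)$. That cell and its complement show that $\tau\gtrsim\Delta$.

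We also have $\omega\lesssim\Delta$. For squared Euclidean distances this is immediate. The other two distances are nonnegative combinations of cut metrics with total weight $O(\Delta)$; in the Euclidean case this is Crofton's formula. We use one coordinate for each cut. Theorems 3.3 and 4.2 now give Item 1.

For Item 2, let $u_a\in\mathbb R^k$ be the unit vector of the cell of $a$, minus $e/k$. Then $\Delta=1$, $\sigma\asymp1/k$, $\omega=1/k$ and $\tau\ge1/2$. The same two theorems apply. ∎

## 5 Comparisons to Other Methods

### 5.1 Comparison to RLT

Level $k$ of the reformulation-linearization technique, **RLT**, has a nonnegative variable for each product of at most $k+1$ assignment variables. These are subject to the lifted assignment equations, see [1]. In [14], the **DNN** bound and a level-2 bound give similar values on the tested instances. In the worst case they are far apart.

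**Proposition 5.1.** *For $B$ of negative type and $1\le k\le n/2-1$, there is a nonnegative flow for which the level-$k$ bound overestimates $\operatorname{adv}_{\rm QAP}$ by a factor $\Omega(n/(k\kappa)^2)$. On planar Manhattan grids this is $\Omega(n/k^2)$.*

*Proof.* Let $y\perp e$ have entries $\pm1$, with one zero entry if $n$ is odd. Take $H=-(yy^T)^\circ$ and $L=0$. By (1.2), the entries and the largest eigenvalue of $H$ are $O(1)$, while $\|H\|_F\gtrsim n$. So $\operatorname{adv}_{\rm QAP}\lesssim\Delta n$.

Let $q(\pi)$ be as in Lemma 3.1. Condition a uniform $\pi$ on its values on a set $I$ of at most $k+1$ facilities. Let $I'$ be their locations and $n'=n-|I|$. With set arguments denoting sums, the conditional mean of $q$ is
$$\sum_{i,j\in I}H_{ij}K^\circ_{\pi_i\pi_j}+\frac2{n'}\sum_{i\in I}H(i,I)K^\circ(\pi_i,I')+\frac{H(I,I)K^\circ(I',I')}{n'(n'-1)}=O(k^2\Delta).$$
Hence, for some $\eta\asymp1/(k^2\Delta)$, the signed density $1+\eta q$ has nonnegative marginals on all such sets. Its moments satisfy every linear equation valid for permutations. They are therefore feasible at level $k$, and their advantage is $\eta\,\mathbb Eq^2$.

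The reduced matrices form an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. Schur orthogonality gives
$$\mathbb Eq^2=\frac{2\|H\|_F^2\|K^\circ\|_F^2}{n(n-3)}\gtrsim\sigma^2n^2,$$
where we used $\|K^\circ\|_F\ge\sigma n$. This proves the first claim. For planar grids, $\kappa=O(1)$ by the proof of Corollary 4.3. ∎

### 5.2 Comparison to All Efficient Algorithms

**Proposition 5.2.** *There is $\gamma>0$ such that no polynomial-time algorithm approximates $\operatorname{adv}_{\rm QAP}$ on square planar Manhattan grids within $(\log n)^\gamma$, unless NP has quasi-polynomial-time algorithms.*

*Proof.* Arora et al. [4] prove this statement for approximating $\operatorname{qp}(M)$, where $M$ has zero diagonal. Let
$$H=\begin{pmatrix}M&-M\\-M&M\end{pmatrix},$$
padded with zeros so that its order is a square. Then $H$ is reduced and $\operatorname{qp}(H)=4\operatorname{qp}(M)$. Take $L=0$. By (3.2) and (3.6), $\Delta\operatorname{qp}(H)\lesssim\operatorname{adv}_{\rm QAP}\le2\Delta\operatorname{qp}(H)$. ∎

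We now turn to the factor $\kappa$. For a weighted graph, let $\mu$ be the stationary measure, and let $\Phi(S)$ be the probability that a stationary step from $S$ leaves $S$. Raghavendra, Steurer and Tulsiani [23] prove the following under the Small Set Expansion Hypothesis. For every integer $m$ and all small $\epsilon,\gamma>0$, it is NP-hard to distinguish two cases.

- *Yes:* there are $m$ disjoint sets of measure $1/m$, each with $\Phi\le\epsilon+o(\epsilon)$.
- *No:* every $S$ satisfies $\Phi(S)\ge\Phi_{\mathcal G}(\mu(S))-\gamma/\mu(S)$.

Here $\Phi_{\mathcal G}(\alpha)$ is the expansion of a Gaussian half-space of measure $\alpha$ under correlation $1-\epsilon/2$. It is $\gtrsim\sqrt{\epsilon\log(1/\alpha)}$ when $e^{-1/\epsilon}\le\alpha\le1/4$.

**Theorem 5.3.** *Assume the Small Set Expansion Hypothesis. There is an absolute constant $c_1$ with the following property. Fix a rational $B_0\ne0$ of negative type and of order $m\ge16$. Let $t$ be its mean entry, and let $\sigma_0$ be its value of $\hat\sigma$. For $B=B_0\otimes E_{n/m}$, $A\ge0$ and $C=0$, it is NP-hard to distinguish*
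$$\operatorname{adv}_{\rm QAP}\ge(\log m)^{-c_1}p_{\rm avg}\qquad\text{from}\qquad\operatorname{adv}_{\rm QAP}\le c_1\frac{\sigma_0}t\,p_{\rm avg}.$$

*Proof.* Choose $\epsilon$ and then $\gamma$ small in terms of $m$. In the Yes case the sets have $\Phi\le2\epsilon$. In the No case,
$$\Phi(S)\gtrsim\sqrt{\epsilon\log(1/\mu(S))}\qquad\text{if }m^{-3}\le\mu(S)\le1/4. \tag{5.1}$$

Represent the vertex set $V$ by a partition of $[0,1]$ into intervals of lengths $\mu(v)$. Let $\mathsf P$ average over these intervals and then take one lazy step of the walk. Thus $0\preceq\mathsf P\preceq I$ on $L^2[0,1]$.

Let $n$ be a large multiple of $m|V|$, with the multiple depending on $B_0$. Represent the facilities by consecutive intervals $I_i$ of length $1/n$. Put
$$\nu=\lceil c_2\epsilon^{-1}\log\log m\rceil,\qquad A_{ij}=\langle\mathbf 1_{I_i},\mathsf P^{2\nu}\mathbf 1_{I_j}\rangle,$$
where $c_2$ is a large absolute constant.

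For a permutation $\pi$, let $u_\pi$ be the step function equal to $u_{\pi_i}$ on $I_i$. Its cost is $t-\|\mathsf P^\nu u_\pi\|^2$. Since $\operatorname{tr}A\le|V|/n$, we have $p_{\rm avg}=t(1+O(|V|/n))$. It therefore suffices to estimate $\|\mathsf P^\nu u_\pi\|^2$. We call the $m$ points of $B_0$ *sites*.

*Yes case.* Let $u$ take the vector of site $a$ on the $a$-th set. Then $\|u\|^2=t$ and $\langle u,(I-\mathsf P)u\rangle\le4\epsilon t$. Jensen's inequality gives
$$\|\mathsf P^\nu u\|^2\ge t(1-4\epsilon)^{2\nu}\ge t(\log m)^{-O(1)}.$$
Some $u_\pi$ agrees with $u$ except on at most $|V|$ facility intervals. The resulting error is negligible for large $n/|V|$.

*No case.* Let $z:V\to[0,m]$ have mean one, and suppose that $\rho=\|z\|^2\ge16$. Put $w=(z-\rho/4)_+$. Its support has measure at most $4/\rho$, and $\|w\|^2\ge\rho/2$. Apply (5.1) to the level sets of $w^2$. For a stationary edge $(v,v')$, this gives
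$$\mathbb E|w(v)^2-w(v')^2|\gtrsim\sqrt{\epsilon\log\rho}\,\big(\|w\|^2-1/m\big).$$
By Cauchy–Schwarz, $\langle z,(I-\mathsf P)z\rangle\gtrsim\epsilon\rho\log\rho$. Since $\|\mathsf Pz\|^2\le\langle z,\mathsf Pz\rangle$, each step multiplies $\log\rho$ by at most $1-\Omega(\epsilon)$. Hence $\|\mathsf P^\nu z\|^2\le16$. This is the spectral profile argument of [13].

Let $z_a$ be $\mathsf P^\nu$ applied to $m$ times the indicator of the facilities at site $a$. We have shown that $\|z_a\|^2\le16$. Nesterov's theorem [22] states that $\langle M,Z\rangle\le\frac\pi2\max_{s\in\{\pm1\}^m}s^TMs$ whenever $M,Z\succeq0$ and $Z_{aa}\le1$. Therefore
$$\|\mathsf P^\nu u_\pi\|^2=\frac1{m^2}\sum_{a,b}\langle u_a,u_b\rangle\langle z_a,z_b\rangle\le8\pi\sigma_0 .\qquad∎$$

For these distances $\kappa\to\Delta/\sigma_0$ as $n\to\infty$. Suppose that $\Delta=O(t)$. By Corollary 3.5, the **DNN** bound does distinguish the two cases once the second threshold is lowered by a factor $(\log m)^{O(1)}$. In this sense, and under the hypothesis and P ≠ NP, no efficient bound improves on it by more than that factor.

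## 6 Conclusion

For distances of negative type, we bounded the gap of the **DNN** relaxation by one cut parameter of the distances times $\log n$. We found the exact order for Manhattan grids, for point sets in fixed dimension with $\Delta=O(\bar b)$, and for equipartition into at most $n^{1/13}$ cells. The upper bounds do not use entrywise nonnegativity of $Y$, while the lower bounds respect it. So on these families nonnegativity does not change the worst-case order of the gap.

Several questions remain. Our general upper and lower bounds differ by a factor $O(\beta\log^2n)$, and the lower bound needs the hypotheses of Theorem 1.1(2). The constants are not optimized, and we make no numerical claim at QAPLIB sizes. Our rounding also differs from the nearest-permutation heuristic of [14], for which we prove no guarantee.
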